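# THE POSITION OF THE ANCHOR IN ITERATIVE ALGORITHMS FOR A CLASS OF VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two algorithms of Wang and Xu for an inverse strongly monotone variational inequality and a fixed point problem differ from each other, and from the algorithm of Iiduka and Takahashi, only in where the anchor is inserted. We determine how far apart their iterates can be. For the first two we prove a sharp estimate that holds for arbitrary weights and needs no solution. We then consider any cycle of averaged mappings with a common fixed point, and weights $\alpha_n\to0$ with $1/\alpha_{n+1}-1/\alpha_n\to\sigma\in[0,2)$. If each $\theta$-averaged mapping is regarded as a resistor of size $\theta/(1-\theta)$, then moving the anchor changes the $n$th iterate by at most $(d+o(1))\sqrt{\mathcal R\alpha_n/(2-\sigma)}+o(\sqrt{\alpha_n})$. Here $\mathcal R$ is the effective resistance between the two positions and $d$ is the distance from the anchor to the solution set. The constant is optimal in infinite dimensions. For the two anchored projected Landweber methods with weights $1/(n+2)$, we find all possible pairs of convergence orders, provided the problem is solvable and the projection of the anchor onto the constraint set is not already a solution.

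*2020 Mathematics Subject Classification.* Primary 47J25, 47J20; Secondary 47H09, 49J40.

*Key words and phrases.* Halpern iteration, anchor, averaged mapping, variational inequality, effective resistance, projected Landweber method.

## 1. Introduction

Let $C\subseteq D$ be nonempty closed convex subsets of a real Hilbert space $\mathcal H$, and let $A:D\to\mathcal H$ be $\nu$-inverse strongly monotone ($\nu$-ism). This means that $\nu>0$ and $\langle Ax-Ay,x-y\rangle\ge\nu\|Ax-Ay\|^2$ on $D$. We write $\Omega(A;C)$ for the set of solutions of the variational inequality

$$x^*\in C,\qquad \langle Ax^*,z-x^*\rangle\ge0,\quad z\in C.$$

Given also a nonexpansive mapping $S:D\to D$, one looks for a point of

$$F:=Fix(S)\cap\Omega(A;C). \tag{1.1}$$

Fix an anchor $u\in D$ and initial points in $D$. Wang and Xu [11] proposed the two algorithms

$$x_{n+1}=S[\alpha_nu+(1-\alpha_n)P_C(x_n-\lambda_nAx_n)], \tag{1.2}$$

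$$y_{n+1}=SP_C[\alpha_nu+(1-\alpha_n)(y_n-\lambda_nAy_n)]. \tag{1.3}$$

They take $D=C$ in their main theorems and $D=\mathcal H$ in most of their applications. Earlier, Iiduka and Takahashi [7] had studied

$$z_{n+1}=\alpha_nu+(1-\alpha_n)SP_C(z_n-\lambda_nAz_n). \tag{1.4}$$

All three are variants of Halpern's method [6]. Under the usual conditions on the parameters they converge in norm to $P_Fu$. For (1.3), this is proved in [11] under the additional hypothesis $Fix(S)\cap A^{-1}(0)\neq\emptyset$.

The three algorithms run through the same cycle of mappings $I-\lambda_nA$, $P_C$, $S$, and each puts the anchor in a different one of the three gaps. *How much does the position of the anchor matter?* The convergence theorems do not answer this, since the convergence can be arbitrarily slow. A plain perturbation argument does not either. Moving the anchor changes one step by $O(\alpha_n)$, and general errors of that size can change even the limit.

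Anchored schemes have been compared before. Implicit versions with the anchor inside and outside a projection go back to Marino and Trombetta [9] and Xu and Yin [13], who studied their convergence. Leuştean and Nicolae [8] and Cheval, Kohlenbach and Leuştean [3] reduce certain schemes to one another by a change of variables. In their setting the anchor is applied just before or just after the whole mapping, which is the same position on the cycle.

The work closest to ours is that of Yoon and Ryu [14], from whom we take the idea of estimating the distance between trajectories. They show that several anchored extragradient-type methods for an unconstrained monotone equation stay within $O(1/n)$ of Halpern's iteration for the resolvent. They also ask which other algorithms have such merging paths.

We show that the paths of (1.2)–(1.4) merge, that the worst-case order is $\sqrt{\alpha_n}$, and that the best constants obey the laws of an electrical circuit. Suppose that $F\ne\emptyset$, that $(\lambda_n)$ has bounded variation in a compact subinterval of $(0,2\nu)$, with limit $\lambda$, and that $\alpha_n\to0$ with $1/\alpha_{n+1}-1/\alpha_n\to\sigma\in[0,2)$. Then the squared distance between two of the sequences is at most

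$$\Big(\frac{\mathcal R}{2-\sigma}\operatorname{dist}(u,F)^2+o(1)\Big)\alpha_n ,$$

with $\mathcal R$ as in Table 1. There $\kappa=\lambda/(2\nu-\lambda)$, and $r_S=\theta/(1-\theta)$ if $S$ is $\theta$-averaged.

| Pair | $S$ averaged | $S$ nonexpansive ($r_S=\infty$) | $S=I$ ($r_S=0$) |
|---|---|---|---|
| $(x_n),(y_n)$ | $\dfrac{\kappa+r_S}{1+\kappa+r_S}$ | $1$ | $\dfrac{\lambda}{2\nu}$ |
| $(y_n),(z_n)$ | $\dfrac{\kappa(1+r_S)}{1+\kappa+r_S}$ | $\dfrac{\lambda}{2\nu-\lambda}$ | $\dfrac{\lambda}{2\nu}$ |
| $(x_n),(z_n)$ | $\dfrac{(1+\kappa)r_S}{1+\kappa+r_S}$ | $\dfrac{2\nu}{2\nu-\lambda}$ | $0$ |

*Table 1. The constants $\mathcal R$ are the effective resistances in a triangle with sides $\kappa$, $1$, $r_S$.*

No entry can be lowered when $D=\mathcal H=\ell^2$. These results are cases of a theorem on cycles of any length, in which the anchor may also be divided among the gaps.

Section 2 contains the tools. In Section 3 we first compare (1.2) with (1.3) for arbitrary weights, and then prove the general theorem and its sharpness. Section 4 treats cyclic methods, constrained minimization and the constrained linear inverse problem.

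## 2. Preliminary and notation

We shall use the characterization of the metric projection,

$$P_Cx\in C,\qquad\langle x-P_Cx,z-P_Cx\rangle\le0,\quad z\in C. \tag{2.1}$$

It implies that $P_C$ is constant on the segment from $x$ to $P_Cx$. The letters $M,M_1,\dots$ denote constants independent of $n$.

Let $0\le r<\infty$. We say that a mapping $T$ *has resistance* $r$ if $T=(I+rN)/(1+r)$ with $N$ nonexpansive. Resistance $0$ means $T=I$. For $r>0$ the definition says that $T$ is $r/(1+r)$-averaged, or equivalently (see [2, Chapter 4]) that

$$\|Tx-Ty\|^2\le\|x-y\|^2-\frac1r\|(I-T)x-(I-T)y\|^2 . \tag{2.2}$$

Every nonexpansive mapping is said to have resistance $\infty$. We do not require $r$ to be minimal.

Firmly nonexpansive mappings, and in particular projections, have resistance $1$. For $0<\lambda<2\nu$, an operator $A$ is $\nu$-ism if and only if $I-\lambda A$ has resistance $\lambda/(2\nu-\lambda)$.

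**Lemma 2.1.** *If $T$ has finite resistance $r$, then for all $x,y$ in its domain and all $h\in\mathcal H$,*

$$\|Tx-Ty-h\|^2\le\|x-y-h\|^2+r\|h\|^2 . \tag{2.3}$$

*For $r>0$ the converse holds as well.*

*Proof.* The case $r=0$ is trivial. With $g=(I-T)x-(I-T)y$ we have

$$\|Tx-Ty-h\|^2-\|x-y-h\|^2=\|Tx-Ty\|^2-\|x-y\|^2+2\langle g,h\rangle .$$

Since $\max_h(2\langle g,h\rangle-r\|h\|^2)=\|g\|^2/r$, inequality (2.3) for all $h$ is equivalent to (2.2). □

Applying (2.3) twice shows that resistances add under composition. This is the composition rule of Ogura and Yamada [10].

**Assumption 2.2.**

(a) The sequence $(\lambda_n)$ lies in a compact subinterval of $(0,2\nu)$ and $\sum_n|\lambda_{n+1}-\lambda_n|<\infty$. Its limit is denoted by $\lambda$.

(b) The sequence $(\alpha_n)\subset(0,1)$ tends to $0$, and $1/\alpha_{n+1}-1/\alpha_n\to\sigma\in[0,2)$.

Condition (b) holds for $\alpha_n=(n+2)^{-t}$ with $0<t<1$, where $\sigma=0$. It also holds for $\alpha_n=c/(n+n_0)$ with $1/2<c<n_0$, where $\sigma=1/c$. It implies

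$$\frac1{n\alpha_n}\to\sigma,\qquad\sum_n\alpha_n=\infty,\qquad\frac{\alpha_n}{\alpha_{n+1}}=1+\sigma\alpha_n+o(\alpha_n),\qquad\alpha_{n+1}-\alpha_n=O(\alpha_n^2). \tag{2.4}$$

**Lemma 2.3** ([12]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\gamma_n)a_n+\gamma_n\mu_n+\varepsilon_n$ for all large $n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$, $\varepsilon_n\ge0$ and $\sum\varepsilon_n<\infty$. If $\limsup\mu_n\le L$ for some $L\ge0$, then $\limsup a_n\le L$.*

The usual statement has $L=0$. Applying it to $\max\{a_n-L,0\}$ gives the form above.

The next lemma is essentially the theorem of Iiduka and Takahashi [7]. We recall the standard proof because we allow $D\ne C$.

**Lemma 2.4.** *If $F\neq\emptyset$ and Assumption 2.2 holds, then the sequence (1.4) converges in norm to $x^*=P_Fu$.*

*Proof.* The mappings $SP_C(I-\lambda_nA)$ are nonexpansive and fix $x^*$. Hence $(z_n)$ is bounded, and

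$$\|z_{n+1}-z_n\|\le(1-\alpha_n)\|z_n-z_{n-1}\|+M(|\alpha_n-\alpha_{n-1}|+|\lambda_n-\lambda_{n-1}|).$$

By Lemma 2.3, $z_{n+1}-z_n\to0$. Thus $z_n-STz_n\to0$, where $T=P_C(I-\lambda A)$.

By the demiclosedness principle [5], every weak cluster point $v$ of $(z_n)$ satisfies $STv=v$. Then $\|v-x^*\|\le\|Tv-x^*\|$, so $Tv=v$ by (2.2), and $v\in F$. It follows that $\limsup\langle u-x^*,z_n-x^*\rangle\le0$. Now apply Lemma 2.3 to

$$\|z_{n+1}-x^*\|^2\le(1-\alpha_n)\|z_n-x^*\|^2+2\alpha_n\langle u-x^*,z_{n+1}-x^*\rangle. \qquad\square$$

## 3. Algorithms and their comparison

We start with the effect of moving the anchor across a projection.

**Lemma 3.1.** *Let $u,\xi,\eta\in\mathcal H$ and $\alpha\in[0,1]$. Put $x'=P_C\xi$, $y'=P_C[\alpha u+(1-\alpha)\eta]$ and $\delta=\min\{\|u-x'\|,\|u-y'\|\}$. Then*

$$\|\alpha u+(1-\alpha)x'-y'\|^2\le(1-\alpha)^2\|\xi-\eta\|^2+\alpha^2\delta^2 .$$

*Proof.* Set

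$$d=\alpha u+(1-\alpha)x'-y',\qquad g=(1-\alpha)(\xi-x')-[\alpha u+(1-\alpha)\eta-y'].$$

Then $d+g=(1-\alpha)(\xi-\eta)$, and $\langle g,x'-y'\rangle\ge0$ by (2.1). Since

$$d=(x'-y')+\alpha(u-x')=(1-\alpha)(x'-y')+\alpha(u-y'),$$

we obtain $\langle g,d\rangle\ge-\alpha\delta\|g\|$. Therefore

$$\|d+g\|^2\ge\|d\|^2-2\alpha\delta\|g\|+\|g\|^2\ge\|d\|^2-\alpha^2\delta^2. \qquad\square$$

**Theorem 3.2.** *Let $(x_n)$ and $(y_n)$ be generated by (1.2) and (1.3) with arbitrary $\alpha_n\in[0,1]$ and $\lambda_n\in[0,2\nu]$. The set $F$ may be empty. Let $x_n'$ and $y_n'$ be the values of $P_C$ computed in the two algorithms at step $n$, and put $\delta_n=\min\{\|u-x_n'\|,\|u-y_n'\|\}$.*

(a) *For every $n$,*

$$\|x_{n+1}-y_{n+1}\|^2\le(1-\alpha_n)^2\|x_n-y_n\|^2+\alpha_n^2\delta_n^2 . \tag{3.1}$$

(b) *If $\alpha_n\to0$, $\sum\alpha_n=\infty$ and one of the two sequences is bounded, then $\|x_n-y_n\|\to0$.*

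(c) *If $\sup\alpha_n<1$ and $\inf\lambda_n>0$, there is a problem in $\ell^2$ with $D=C$ and $\delta_n\equiv\operatorname{dist}(u,F)=1$ for which (3.1) is an equality for every $n$.*

*Proof.* Part (a) follows from Lemma 3.1, since $S$ and $I-\lambda_nA$ are nonexpansive. In (b) the sequence $(\delta_n)$ is bounded, so Lemma 2.3 applies.

For (c), let $e_0,e_1,\dots$ be the standard basis and let $C=D=\{x:\langle x,e_0\rangle\ge0\}$. Let $S$ be the right shift, $u=e_0$ and $x_0=y_0=0$. Take $A\equiv ce_0$, where $c>0$ is so large that $\alpha_n\le c(1-\alpha_n)\lambda_n$ for all $n$. Then $F=\{0\}$. By induction, $y_n=y'_n=0$, $x_n\perp e_0$ and $x'_n=x_n$. Hence $\delta_n=1$ and $\|x_{n+1}\|^2=(1-\alpha_n)^2\|x_n\|^2+\alpha_n^2$. □

For $\alpha_n=1/(n+2)$ and $x_0=y_0$, inequality (3.1) gives the sharp bound

$$\|x_n-y_n\|\le\frac{\sqrt n}{n+1}\,\max_{k<n}\delta_k,\qquad n\ge1 .$$

**Remark 3.3.** By part (b), the first convergence theorem of Wang and Xu [11, Theorem 3.2] implies their second [11, Theorem 3.5]. It does so with $F\ne\emptyset$ in place of $Fix(S)\cap A^{-1}(0)\ne\emptyset$.

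We now pass to a general cycle. Let $D_0,\dots,D_m=D_0$ be convex sets containing $u$. Let $T_{i,n}:D_{i-1}\to D_i$, for $1\le i\le m$ and $n\ge0$, be nonexpansive mappings with a common fixed point $x^*$. Suppose that $T_{i,n}$ has resistance $r_i\in[0,\infty]$ for all large $n$.

A *placement* is a vector $p\in[0,1]^m$ with $\sum_i p_i=1$. It defines the algorithm

$$v_n^0=v_n,\qquad v_n^i=p_i\alpha_nu+(1-p_i\alpha_n)T_{i,n}v_n^{i-1}\quad(1\le i\le m),\qquad v_{n+1}=v_n^m, \tag{3.2}$$

with $v_0\in D_0$. We write $(\bar v_n)$ for the sequence given by a second placement $\bar p$ and any $\bar v_0\in D_0$. With the convention $\infty\cdot0=0$, put

$$\mathcal R(p,\bar p)=\min\Big\{\sum_{i=1}^mr_i\phi_i^2:\ \phi_{i+1}-\phi_i=p_i-\bar p_i\ \ (1\le i\le m),\ \ \phi_{m+1}=\phi_1\Big\}. \tag{3.3}$$

To interpret (3.3), consider a ring in which a resistor $r_i$ joins node $i-1$ to node $i$. If a current $p_i-\bar p_i$ is fed into node $i$, then (3.3) is the dissipated power, by Thomson's principle [4]. When $p$ and $\bar p$ are concentrated at single nodes, it is the effective resistance between those nodes.

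The error terms below involve the residuals of the averaged factors,

$$\rho_n=\Big(\sum_{i:\,r_i<\infty}\|v_n^{i-1}-T_{i,n}v_n^{i-1}\|^2\Big)^{1/2}.$$

The following lemma shows that they do not affect the leading constant.

**Lemma 3.4.** *Let Assumption 2.2(b) hold. Let $E_n\ge0$, let $(Q_n)$ be bounded and nonnegative, and suppose that for all large $n$*

$$E_{n+1}\le\big(e^{-2\alpha_n}E_n^2+\alpha_n^2Q_n\big)^{1/2}+M\alpha_n(\alpha_n+\rho_n). \tag{3.4}$$

*Then $E_n^2=O(\alpha_n)$. If moreover $v_n\to x^*$, then $\limsup E_n^2/\alpha_n\le(\limsup Q_n)/(2-\sigma)$.*

*Proof.* Put $t_n=\|v_n-x^*\|$ and $K=\max\{t_0,\|u-x^*\|\}$. By induction, all the $v_n^i$ lie within distance $K$ of $x^*$. Also

$$\|v_n^i-x^*\|\le\|T_{i,n}v_n^{i-1}-x^*\|+p_i\alpha_nK\le t_n+K\alpha_n. \tag{3.5}$$

Square the first inequality, use (2.2) when $0<r_i<\infty$, and sum over $i$. For some $c>0$ and all large $n$ this gives

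$$t_{n+1}^2\le t_n^2-c\rho_n^2+M_1\alpha_n(t_n+\alpha_n). \tag{3.6}$$

Fix $\eta>0$ such that $\mu:=2-\sigma-2\eta>0$. Square (3.4) by means of

$$(a+b)^2\le(1+\eta\alpha_n)a^2+\Big(1+\frac1{\eta\alpha_n}\Big)b^2,$$

and divide by $\alpha_{n+1}$. By (2.4), for all large $n$,

$$\frac{E_{n+1}^2}{\alpha_{n+1}}\le(1-\mu\alpha_n)\frac{E_n^2}{\alpha_n}+\alpha_nQ_n+M_2(\alpha_n^2+\rho_n^2),$$

where $M_2$ depends on $\eta$. Adding $M_2/c$ times (3.6) eliminates $\rho_n$. Thus $\Lambda_n=E_n^2/\alpha_n+(M_2/c)t_n^2$ satisfies

$$\Lambda_{n+1}\le(1-\mu\alpha_n)\Lambda_n+\alpha_n[Q_n+M_3(t_n+\alpha_n)].$$

By Lemma 2.3, $(\Lambda_n)$ is bounded. If $t_n\to0$, the same lemma gives $\limsup\Lambda_n\le(\limsup Q_n)/\mu$, and we let $\eta\downarrow0$. □

**Theorem 3.5.** *In the setting of (3.2), let Assumption 2.2(b) hold and let $\mathcal R(p,\bar p)<\infty$. Then $\|v_n-\bar v_n\|=O(\sqrt{\alpha_n})$. If moreover $v_n\to x^*$, then*

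$$\limsup_{n\to\infty}\frac{\|v_n-\bar v_n\|^2}{\alpha_n}\le\frac{\mathcal R(p,\bar p)}{2-\sigma}\,\|u-x^*\|^2 . \tag{3.7}$$

*Proof.* Let $\phi$ attain the minimum in (3.3), so that $\phi_i=0$ whenever $r_i=\infty$. The number $\phi_i$ records how far one algorithm is ahead of the other in applying the anchor when they reach $T_{i,n}$. We correct for this by setting

$$W_n^i=v_n^i-\bar v_n^i-\phi_{i+1}\alpha_n(u-v_n^i),\qquad0\le i\le m .$$

STEP 1. *One factor.* Fix $i$ and a large $n$, and abbreviate

$$T=T_{i,n},\quad v=v_n^{i-1},\quad\bar v=\bar v_n^{i-1},\quad a=p_i\alpha_n,\quad b=\bar p_i\alpha_n,\quad\psi=\phi_i\alpha_n .$$

Then $\phi_{i+1}\alpha_n=\psi+a-b$, and

$$v_n^i-\bar v_n^i=(a-b)(u-Tv)+(1-b)(Tv-T\bar v),\qquad u-v_n^i=(1-a)(u-Tv).$$

Substitution yields the identity

$$W_n^i=(1-b)\big[Tv-T\bar v-\psi(u-v)\big]+(1-b)\psi(Tv-v)+(a-b)(\psi+a)(u-Tv).$$

If $r_i<\infty$, apply (2.3) with $h=\psi(u-v)$ to the bracket, and note that $v-\bar v-h=W_n^{i-1}$. If $r_i=\infty$, then $\psi=0$ and nonexpansiveness suffices. In both cases

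$$\|W_n^i\|\le\Big((1-\bar p_i\alpha_n)^2\|W_n^{i-1}\|^2+\alpha_n^2r_i\phi_i^2\|u-v_n^{i-1}\|^2\Big)^{1/2}+M\alpha_n(\alpha_n+\rho_n). \tag{3.8}$$

STEP 2. *One cycle.* For $0\le k\le1$ and $l\ge0$, the function $t\mapsto(k^2t^2+l)^{1/2}$ is nondecreasing and $1$-Lipschitz on $[0,\infty)$. We may therefore chain the inequalities (3.8) and add their error terms. Furthermore,

$$\prod_i(1-\bar p_i\alpha_n)\le e^{-\alpha_n},\qquad W_{n+1}^0-W_n^m=\phi_1(\alpha_n-\alpha_{n+1})(u-v_{n+1})=O(\alpha_n^2).$$

Hence (3.4) holds with

$$E_n=\|W_n^0\|,\qquad Q_n=\sum_ir_i\phi_i^2\|u-v_n^{i-1}\|^2 .$$

STEP 3. *Conclusion.* We have $\|v_n-\bar v_n\|=E_n+O(\alpha_n)$. If $v_n\to x^*$, then $Q_n\to\mathcal R(p,\bar p)\|u-x^*\|^2$ by (3.5). Both assertions now follow from Lemma 3.4. □

**Remark 3.6.** Suppose that the mappings $T_{i,n}=T_i:\mathcal H\to\mathcal H$ do not depend on $n$ and have finite resistances. By (2.2), $Fix(T_m\cdots T_1)=\bigcap_iFix(T_i)$. Lemma 2.4, with $A=0$ and $C=\mathcal H$, shows that the placement $(0,\dots,0,1)$ gives convergence to the projection of $u$ onto this set. By Theorem 3.5, so does every placement.

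We return to the three algorithms. One more argument is needed, because $I-\lambda_nA$ need not fix the points of $F$.

**Theorem 3.7.** *Let $F\ne\emptyset$, let Assumption 2.2 hold, and let $S$ have resistance $r_S\in[0,\infty]$. Then the sequences (1.2)–(1.4) converge in norm to $P_Fu$. Any two of them, say $(w_n)$ and $(\bar w_n)$, satisfy*

$$\limsup_{n\to\infty}\frac{\|w_n-\bar w_n\|^2}{\alpha_n}\le\frac{\mathcal R}{2-\sigma}\operatorname{dist}(u,F)^2,$$

*where $\mathcal R$ is the corresponding entry of Table 1.*

*Proof.* Put $x^*=P_Fu$ and $a=Ax^*$.

STEP 1. *Reduction to a cycle.* Take $D_1=\mathcal H$ and $D_0=D_2=D_3=D$, and define

$$T_{1,n}v=v-\lambda_n(Av-a),\qquad T_{2,n}v=P_C(v-\lambda_na),\qquad T_{3,n}=S .$$

These mappings fix $x^*$. For every $\kappa'>\kappa$ they eventually have resistances $\kappa'$, $1$ and $r_S$.

Since $T_{2,n}T_{1,n}=P_C(I-\lambda_nA)$, the placements $(0,1,0)$ and $(0,0,1)$ generate $(x_n)$ and $(z_n)$. Let $(v_n)$ be generated by $(1,0,0)$ with $v_0=y_0$. By Lemma 2.4 and the first assertion of Theorem 3.5, the sequences $(z_n)$, $(x_n)$ and $(v_n)$ converge to $x^*$.

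If two nodes cut the ring into arcs of resistances $R_1$ and $R_2$, then (3.3) equals $R_1R_2/(R_1+R_2)$, read as $R_1$ when $R_2=\infty$. Applying (3.7) and letting $\kappa'\downarrow\kappa$, we obtain the theorem with $v_n$ in place of $y_n$.

STEP 2. *$\|y_n-v_n\|^2=o(\alpha_n)$.* We have $v_n^2=P_C\xi$ with $\xi=v_n^1-\lambda_na$. By (2.1), $v_n^2$ is also the projection of

$$(1-\alpha_n)\xi+\alpha_nv_n^2=\alpha_nu+(1-\alpha_n)(v_n-\lambda_nAv_n)-\alpha_n(v_n^1-v_n^2).$$

Here $\|v_n^1-v_n^2\|\le\rho_n$, and $v_{n+1}=Sv_n^2$. Comparison with (1.3) gives

$$\|y_{n+1}-v_{n+1}\|\le(1-\alpha_n)\|y_n-v_n\|+\alpha_n\rho_n .$$

Lemma 3.4 with $Q_n=0$ completes the proof. □

**Remark 3.8.** Unlike Theorem 3.2, the comparison with (1.4) needs $F\ne\emptyset$. Take $C=D=\mathbb R$, $A\equiv1$, $\lambda_n\equiv\lambda$ and $Sx=x+\lambda$. Then $z_n\to u$, whereas $x_n$ and $y_n$ converge to $u+\lambda$.

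Next we show that the constants are optimal. The examples will accumulate the difference between two algorithms in an averaged shift, for which we need the following estimate.

**Lemma 3.9.** *Let Assumption 2.2(b) hold and let $0<\theta<1$. Let $e_1,e_2,\dots$ be orthonormal, and let $R$ be linear with $Re_k=(1-\theta)e_k+\theta e_{k+1}$ for $k\ge1$. If $\zeta_0=0$ and $\zeta_{n+1}=(1-\alpha_n)R\zeta_n+\alpha_ne_1$, then*

$$\liminf_{n\to\infty}\frac{\|\zeta_n\|^2}{\alpha_n}\ge\frac1{\theta(2-\sigma)} .$$

*Proof.* We can write $\zeta_n=\sum_{l=0}^{n-1}w_{l,n}R^le_1$, where $w_{l,n}\ge0$ and

$$\sum_{l<k}w_{l,n}=1-\prod_{i=1}^k(1-\alpha_{n-i}),\qquad k\le n .$$

Fix $t>0$ with $\sigma t<1$, and take $k=\lfloor t/\alpha_n\rfloor$. By (2.4), $k/n\to\sigma t<1$. Hence $\alpha_n/\alpha_{n-i}=1-\sigma i\alpha_n+o(1)$ uniformly for $i\le k$, and the product above tends to

$$G(t)=\exp\Big(-\int_0^t\frac{d\tau}{1-\sigma\tau}\Big).$$

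So the measures with mass $w_{l,n}$ at the point $l\alpha_n$ converge weakly to the probability measure with density $g=-G'$. For $\sigma>0$ this density is $(1-\sigma t)^{1/\sigma-1}$ on $(0,1/\sigma)$, and for $\sigma=0$ it is $e^{-t}$ on $(0,\infty)$. In both cases $\int g^2=1/(2-\sigma)$.

Let $f_n$ be the step function equal to $\langle\zeta_n,e_{j+1}\rangle/\alpha_n$ on $[j\alpha_n,(j+1)\alpha_n)$, for $j\ge0$. Then $\int f_n^2=\|\zeta_n\|^2/\alpha_n$. The coordinates of $R^le_1$ form a binomial distribution with mean $\theta l$ and variance at most $l$. Chebyshev's inequality therefore gives

$$\int f_n(t)\varphi(t)\,dt\to\int\theta^{-1}g(t/\theta)\varphi(t)\,dt$$

for every continuous $\varphi$ with compact support. Such functions are dense in $L^2$, so the Cauchy–Schwarz inequality yields $\liminf\int f_n^2\ge\theta^{-1}\int g^2$. □

**Theorem 3.10.** *Let Assumption 2.2(b) hold. Let $r\in[0,\infty]^m$, let $p,\bar p$ be placements, and let $0<\mathcal R'<\mathcal R(p,\bar p)\le\infty$. Then there are a unit vector $u\in\ell^2$ and linear mappings $T_1,\dots,T_m$ on $\ell^2$, independent of $n$ and with resistances $r_1,\dots,r_m$, with the following property. For all initial points, $(v_n)$ and $(\bar v_n)$ converge to a common fixed point $x^*$ with $\|u-x^*\|\le1$, and*

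$$\liminf_{n\to\infty}\frac{\|v_n-\bar v_n\|^2}{\alpha_n}\ge\frac{\mathcal R'}{2-\sigma}.$$

*Moreover, no entry of Table 1 can be lowered in Theorem 3.7, even when $D=\mathcal H=\ell^2$, $\lambda_n\equiv\lambda$, the mappings $A$ and $S$ are linear, and $C$ is a subspace.*

*Proof.* STEP 1. *Finite resistances.* Let $j$ be the first index with $r_j>0$. Choose a vector $r'\le r$ with finite entries such that

- $0<r'_j<r_j$;
- $r'_i=r_i$ whenever $i\ne j$ and $r_i<\infty$;
- the value $\mathcal R_0$ of (3.3) for $r'$ exceeds $\mathcal R'$.

This is possible. The admissible vectors in (3.3) differ by constants, so the minimum can always be taken over the compact set of those with $\min\phi_i\le0\le\max\phi_i$. On a compact set, the minima of an increasing sequence of continuous functions tend to the minimum of their supremum.

Choose $\theta\in(0,1)$ with $r'_j+\theta/(1-\theta)\le r_j$. Let $\phi$ be a minimizer for $r'$. Optimality with respect to the additive constant gives $\sum_ir'_i\phi_i=0$.

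STEP 2. *Mappings of a plane.* Let $u,e_0,e_1,\dots$ be an orthonormal basis. Put $\tau_0=0$ and $\tau_i=\tau_{i-1}-r'_i\phi_i$, so that $\tau_m=0$.

For a large number $s_0$, define $s_i=s_{i-1}+d_i$ as follows. If $r'_i=0$, take $d_i=0$. Otherwise let $d_i$ be the root of smaller modulus of

$$(1+1/r'_i)\,d_i^2+2s_{i-1}d_i=\tau_{i-1}^2-\tau_i^2+r'_i\phi_i^2 . \tag{3.9}$$

For large $s_0$ these roots are real, and $d_i=O(1/s_0)$. Summing (3.9), we find that

$$s_m^2-s_0^2\to\mathcal R_0\qquad\text{as }s_0\to\infty. \tag{3.10}$$

Set

$$\xi_i=(\tau_{i-1}+\phi_i)u+s_{i-1}e_0\quad(1\le i\le m+1),\qquad\eta_i=(\tau_i+\phi_i)u+s_ie_0\quad(1\le i\le m).$$

If $r'_i>0$, equation (3.9) says that $\|\xi_i\|^2-\|\eta_i\|^2=\|\xi_i-\eta_i\|^2/r'_i$. Equivalently, the vectors $\xi_i$ and $\xi_i+(1+1/r'_i)(\eta_i-\xi_i)$ have the same norm. Let $N_i$ be a reflection of the plane spanned by $u$ and $e_0$ that takes the first to the second, extended by the identity on $e_1,e_2,\dots$. Put $U_i=(I+r'_iN_i)/(1+r'_i)$. If $r'_i=0$, put $U_i=I$.

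In both cases $U_i$ has resistance $r'_i$ and $U_i\xi_i=\eta_i$. Hence

$$U_i\xi_i+(p_i-\bar p_i)u=\xi_{i+1},\qquad1\le i\le m. \tag{3.11}$$

STEP 3. *Closing the cycle.* The chain (3.11) starts at $\xi_1=\phi_1u+s_0e_0$ and ends at the slightly longer vector $\xi:=\xi_{m+1}=\phi_1u+s_me_0$. For large $s_0$, define $\chi\in(0,\pi/2)$ by

$$1-\cos\chi=\frac{s_m-s_0}{\theta s_m}.$$

Let $N$ be the linear isometry with

$$Nu=u,\qquad Ne_0=(\cos\chi)e_0+(\sin\chi)e_1,\qquad Ne_k=e_{k+1}\quad(k\ge1),$$

and put $L=(1-\theta)I+\theta N$. Then $L\xi=\xi_1+ce_1$ with $c=\theta s_m\sin\chi$. By (3.10),

$$c^2=\theta s_m(s_m-s_0)(1+\cos\chi)\to\theta\mathcal R_0\qquad\text{as }s_0\to\infty .$$

Fix $s_0$ so that $c^2>\theta\mathcal R'$.

Define $T_j=U_jL$, and $T_i=U_i$ for $i\ne j$. Since resistances add, each $T_i$ has a finite resistance not exceeding $r_i$. The origin is a common fixed point, so Remark 3.6 gives the assertion about convergence.

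STEP 4. *The lower bound.* Put

$$R=T_m\cdots T_1,\qquad b=\sum_i(p_i-\bar p_i)T_m\cdots T_{i+1}u .$$

The mapping $v\mapsto Rv+b$ is the composition of the mappings $v\mapsto T_iv+(p_i-\bar p_i)u$. Since $Lu=u$ and $T_i=I$ for $i<j$, the factor $L$ may be applied first in this composition. Then (3.11) gives

$$R\xi+b=\xi+ce_1 . \tag{3.12}$$

On $e_1,e_2,\dots$ the operator $R$ acts as in Lemma 3.9. Let $(\zeta_n)$ be the sequence defined there.

The iterates are bounded and the mappings are linear, so

$$v_{n+1}-\bar v_{n+1}=(1-\alpha_n)R(v_n-\bar v_n)+\alpha_nb+O(\alpha_n^2).$$

By (3.12) and (2.4), the vectors $Z_n=v_n-\bar v_n-\alpha_n\xi-c\zeta_n$ satisfy $Z_{n+1}=(1-\alpha_n)RZ_n+O(\alpha_n^2)$. Thus

$$\frac{\|Z_{n+1}\|}{\sqrt{\alpha_{n+1}}}\le\Big(1-\Big(1-\frac\sigma2\Big)\alpha_n+o(\alpha_n)\Big)\frac{\|Z_n\|}{\sqrt{\alpha_n}}+O(\alpha_n^{3/2}),$$

and $\|Z_n\|=o(\sqrt{\alpha_n})$ by Lemma 2.3. Lemma 3.9 now gives

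$$\liminf_{n\to\infty}\frac{\|v_n-\bar v_n\|^2}{\alpha_n}\ge\frac{c^2}{\theta(2-\sigma)}>\frac{\mathcal R'}{2-\sigma}.$$

STEP 5. *The three algorithms.* Take $r=(\kappa,1,r_S)$. Then $j=1$, and $T_2=(I+N_2)/2$ is the orthogonal projection onto a subspace $C$. The operator $A=(I-T_1)/\lambda$ is $\nu$-ism. With $S=T_3$, the algorithms (1.2)–(1.4) are exactly the three placements concentrated at single nodes. Finally $0\in F$, so $\operatorname{dist}(u,F)\le1$. □

## 4. Applications

### 4.1. Cyclic methods

To find a common fixed point of $T_1,\dots,T_m$, one can apply the anchor after every mapping, as in Bauschke's method [1], or once in each cycle.

**Corollary 4.1.** *Let $T_1,\dots,T_m:\mathcal H\to\mathcal H$ be firmly nonexpansive with $F=\bigcap_iFix(T_i)\ne\emptyset$, and let Assumption 2.2(b) hold. Let $(v_n)$ and $(\bar v_n)$ be generated by (3.2) with $p=(1/m,\dots,1/m)$ and $\bar p=(0,\dots,0,1)$. Then*

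$$\limsup_{n\to\infty}\frac{\|v_n-\bar v_n\|^2}{\alpha_n}\le\frac{m^2-1}{12m(2-\sigma)}\operatorname{dist}(u,F)^2 .$$

*The constant is optimal in $\ell^2$.*

*Proof.* All resistances equal $1$. The minimizer in (3.3) is $\phi_i=\big(i-\frac{m+1}2\big)/m$ for $1\le i\le m$, and $\sum_i\phi_i^2=(m^2-1)/(12m)$. Apply Remark 3.6 and Theorems 3.5 and 3.10. □

### 4.2. Convexly constrained minimization

Let $f:\mathcal H\to\mathbb R$ be convex with a $(1/\nu)$-Lipschitz gradient. For $u,x_0,y_0\in\mathcal H$, Wang and Xu [11, Corollaries 4.2 and 4.3] consider

$$x_{n+1}=\alpha_nu+(1-\alpha_n)P_C(x_n-\lambda_n\nabla f(x_n)), \tag{4.1}$$

$$y_{n+1}=P_C[\alpha_nu+(1-\alpha_n)(y_n-\lambda_n\nabla f(y_n))]. \tag{4.2}$$

**Corollary 4.2.** *If $F=\arg\min_Cf\ne\emptyset$ and Assumption 2.2 holds, then both sequences converge in norm to $P_Fu$, and*

$$\limsup_{n\to\infty}\frac{\|x_n-y_n\|^2}{\alpha_n}\le\frac{\lambda}{2\nu(2-\sigma)}\operatorname{dist}(u,F)^2 .$$

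*Proof.* By the Baillon–Haddad theorem (see [2, Chapter 18]), $\nabla f$ is $\nu$-ism. Apply Theorem 3.7 with $S=I$ and $D=\mathcal H$. □

This includes the split feasibility problem $x\in C$, $Bx\in Q$, for which $f(x)=\frac12\|(I-P_Q)Bx\|^2$ and $\nu=1/\|B\|^2$. That problem may be inconsistent, as long as $f$ attains its minimum on $C$. The operator $A$ in Theorem 3.10 is not a gradient, so we do not claim that the constant in Corollary 4.2 is optimal.

### 4.3. Convexly constrained linear inverse problem

Let $B:\mathcal H\to\mathcal K$ be a nonzero bounded linear operator between real Hilbert spaces, and suppose that $F=\{x\in C:Bx=b\}$ is nonempty. Consider (4.1) and (4.2) with

$$f(x)=\tfrac12\|Bx-b\|^2,\qquad\lambda_n\equiv\lambda\in(0,2/\|B\|^2),\qquad\alpha_n=\frac1{n+2}.$$

These are the two projected Landweber methods of [11, Corollaries 4.8 and 4.9]. With $x^*=P_Fu$, define

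$$\operatorname{ord}(x_n)=\sup\{s\ge0:\|x_n-x^*\|=O(n^{-s})\},$$

and define $\operatorname{ord}(y_n)$ in the same way.

**Theorem 4.3.** *In this setting, suppose that $P_Cu\notin F$. Then*

$$(\operatorname{ord}(x_n),\operatorname{ord}(y_n))\in\{(s,s):0\le s<\tfrac12\}\ \cup\ [\tfrac12,1]^2 .$$

*Every point of this set occurs for some such problem in an infinite-dimensional space, with $x_0=y_0=u\in\mathcal H$.*

*Proof.* STEP 1. *Necessity.* By Corollary 4.2, $\|x_n-y_n\|=O(n^{-1/2})$. Hence

$$\min\{\operatorname{ord}(x_n),\tfrac12\}=\min\{\operatorname{ord}(y_n),\tfrac12\}.$$

It remains to show that neither order exceeds $1$. The hypothesis means that $\gamma:=\|u-x^*\|-\operatorname{dist}(u,C)>0$. From (4.1),

$$\|x_{n+1}-x^*\|+\|x_n-x^*\|\ge\alpha_n\|u-x^*\|\ge\gamma\alpha_n .$$

For (4.2), put $u_n=\alpha_nu+(1-\alpha_n)x^*$. Since $\nabla f(x^*)=0$, we have $\|y_{n+1}-P_Cu_n\|\le\|y_n-x^*\|$. By convexity $\operatorname{dist}(u_n,C)\le\alpha_n\operatorname{dist}(u,C)$, so $\|P_Cu_n-x^*\|\ge\gamma\alpha_n$. Therefore

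$$\|y_{n+1}-x^*\|+\|y_n-x^*\|\ge\gamma\alpha_n .$$

STEP 2. *A family of examples.* Let $\mathcal K=L^2(0,1)$, with variable $\omega$. Put $\mathcal H=\mathbb R\times\mathcal K$ and $C=\{0\}\times\mathcal K$. For $g,h\in\mathcal K$ with $g\ne0$ and $\|h\|<1$, take

$$B(\tau,k)=\sqrt\omega\,k-\tau h,\qquad b=0,\qquad\lambda=1,\qquad u=(1,g).$$

Then $\|B\|^2\le1+\|h\|^2<2$, $F=\{0\}$ and $P_Cu\notin F$. Moreover,

$$P_C(I-B^*B)(\tau,k)=\big(0,\,(1-\omega)k+\tau\sqrt\omega\,h\big).$$

Start from $x_0=y_0=u$. Then $(n+1)x_n=(1,X_n)$ for $n\ge0$ and $(n+1)y_n=(0,Y_n)$ for $n\ge1$, where

$$X_{n+1}=(1-\omega)X_n+g+\sqrt\omega\,h,\qquad Y_{n+1}=(1-\omega)Y_n+g .$$

With $K_n(\omega)=\dfrac{1-(1-\omega)^n}{(n+1)\omega}$, it follows that

$$\|x_n\|=\|K_n\,(g+\sqrt\omega\,h)\|+O(1/n),\qquad\|y_n\|=\|K_n\,g\|+O(1/n). \tag{4.3}$$

STEP 3. *Choice of $g$ and $h$.* For $0\le s\le1$ let $g_s(\omega)=\omega^{s-1/2}/\log(e/\omega)$, so that $\|g_s\|\le\|g_0\|=1$. For $n\ge1$, the function $K_n$ lies between two absolute positive multiples of $\min\{1,1/(n\omega)\}$. This minimum is at most $(n\omega)^{-s}$, and it equals $1$ on $[1/(2n),1/n]$. Hence, for some $c>0$,

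$$\frac{c\,n^{-s}}{\log(2en)}\le\|K_n\,g_s\|\le Mn^{-s}. \tag{4.4}$$

To obtain $(s,s)$ with $s<1/2$, take $g=g_s$ and $h=0$. To obtain $(s,t)\in[\frac12,1]^2$, take

$$g=\tfrac13g_t,\qquad h=\tfrac13(g_{s-1/2}-g_{t-1/2}),$$

so that $\|h\|<1$ and $g+\sqrt\omega\,h=\frac13g_s$. The orders are as required by (4.3) and (4.4), together with Step 1 when an exponent equals $1$. □

Thus, for these two methods, the position of the anchor has no effect on an order of convergence below $1/2$. From $1/2$ on, either position can be the better one, and its order can be as much as twice that of the other.
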